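# A short convergence proof for the Monte Carlo sampling and penalty method for stochastic nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Lin's convergence theorem for the combined Monte Carlo sampling and penalty method. For independent and identically distributed samples, as the sample size and the penalty parameter tend to infinity, with probability one every accumulation point of optimal solutions of the approximations solves the original semi-infinite program. We assume that the mapping is continuous in the decision variable and measurable in the random variable, and that some feasible point has finite cost. These conditions hold in Lin's setting. Hölder continuity and compactness of the sample space are not needed. The proof adapts Wald's covering argument and uses only the scalar strong law of large numbers, monotone convergence, and a countable subcover. We also give a short proof of Lin's result on compact approximations of an unbounded sample space.

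## 1. Introduction

Let $(\Omega,\Xi,\mathbb P)$ be a probability space and let $F:\mathbb R^n\times\Omega\to\mathbb R^n$. The stochastic nonlinear complementarity problem asks for a vector $x$ satisfying
$$0\le x\perp F(x,\omega)\ge 0,\qquad \omega\in\Omega\ \text{a.s.}$$
Such a vector need not exist, and several substitute models are in use. Gürkan et al. [5] replace $F$ by its mean, Chen and Fukushima [2] minimize an expected residual, and Lin and Fukushima [9] add a nonnegative recourse term to $F$. Lin [8] charges a quadratic cost for the recourse and reduces that model to the semi-infinite program
$$\begin{aligned}\min\quad&\theta(x):=\mathbb E\big[\|\max\{-F(x,\omega),0\}\|^2\big]\\ \text{s.t.}\quad&x\ge0,\quad x\circ F(x,\omega)\le 0,\quad\omega\in\Omega\ \text{a.s.},\end{aligned}\tag{1.1}$$
where the maximum and the product $\circ$ are componentwise.

Lin's method replaces the expectation by a sample average and penalizes the sampled constraints. The main theorem [8, Theorem 4.5] says that accumulation points of the resulting optimal solutions solve (1.1) with probability one. There, $\Omega$ is compact and $F$ is continuously differentiable and Hölder continuous in $x$, with an integrable Hölder constant. The function $\max\{-F(0,\cdot),0\}$ is also taken to be bounded on $\Omega$; see the line after [8, (4.17)].

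We know of two earlier routes to this conclusion:

- Lin [8] proves feasibility and then optimality. Each step uses Hölder estimates to compare sample averages at the iterates with sample averages at their limit.
- Geiersbach and Milz [4, Proposition 3.4] treat penalized almost sure conic constraints over bounded subsets of a Banach space. After restriction to large balls, their argument applies to (1.1), and it is the shortest earlier one we know. It has the same two steps, and each invokes an epigraphical law of large numbers. For such laws see [1, 6, 11], and for epi-convergence with varying integrands see [3].

Related penalized sampling schemes for programs with complementarity constraints are studied by Liu et al. [10].

Our proof needs neither the estimates nor epi-convergence. We show that each nonsolution of (1.1) has a neighborhood in which every point eventually has a higher sampled cost than one fixed feasible point. The device of taking an infimum over a small ball before applying the strong law is due to Wald [12]. It also underlies proofs of the epigraphical law, such as the one in [11]. Our adaptation puts the penalty inside the infimum, with weight $m$ on the ball of radius $1/m$. A single monotone limit then detects both infeasibility and suboptimality. The contribution is this proof: in view of [4], we claim no novelty for the weaker hypotheses.

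Throughout, $F(\cdot,\omega)$ is assumed continuous on $\mathbb R^n_+$ for every $\omega$, and $F(x,\cdot)$ measurable for every $x$. We write $\mathcal F$ for the feasible set of (1.1), so that $0\in\mathcal F$. Expectations of nonnegative functions may equal $+\infty$.

## 2. Sampling and penalty approximations

Let $\omega_1,\omega_2,\dots$ be independent samples with distribution $\mathbb P$, and let $N_k\to\infty$. By the strong law of large numbers, each fixed measurable $\varphi:\Omega\to[0,\infty)$ satisfies
$$\mathbb E_k[\varphi]:=\frac1{N_k}\sum_{\ell=1}^{N_k}\varphi(\omega_\ell)\ \longrightarrow\ \mathbb E[\varphi]\qquad\text{with probability one.}\tag{2.1}$$
If $\mathbb E[\varphi]=+\infty$, this follows by applying the strong law to $\min\{\varphi,j\}$ for $j=1,2,\dots$.

Set
$$g(x,\omega):=\|\max\{-F(x,\omega),0\}\|^2,\qquad h(x,\omega):=\|x\circ\max\{F(x,\omega),0\}\|^2.$$
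Both functions are nonnegative, continuous in $x$, and measurable in $\omega$. We have $\theta(x)=\mathbb E[g(x,\cdot)]$, and a point $x\ge0$ belongs to $\mathcal F$ exactly when $h(x,\cdot)=0$ almost surely. For a penalty parameter $\rho_k>0$, the approximation [8, (4.2)] is
$$\min_{x\ge0}\quad\Theta_k(x):=\mathbb E_k\big[g(x,\cdot)+\rho_k\,h(x,\cdot)\big].\tag{2.2}$$

### 2.1. Convergence analysis

**Theorem 2.1.** *Suppose that $\rho_k\to+\infty$ and that $\theta(\hat x)<+\infty$ for some $\hat x\in\mathcal F$. Then the following holds with probability one: if $x^k$ solves (2.2) for each $k$, every accumulation point of $\{x^k\}$ is an optimal solution of (1.1).*

*Proof.* (i) Fix a point $\bar x\ge0$ that is not an optimal solution of (1.1). For $m=1,2,\dots$, define
$$B_m:=\{x\ge0 : \|x-\bar x\|<1/m\},\qquad \varphi_m(\omega):=\inf_{x\in B_m}\big(g(x,\omega)+m\,h(x,\omega)\big).$$
By continuity, the infimum may be taken over the rational points of $B_m$, so $\varphi_m$ is measurable. The functions $\varphi_m$ are nonnegative and nondecreasing in $m$. For $m\ge j$ we have $\varphi_m\ge\inf_{B_m}(g+jh)$, and the right-hand side tends to $g(\bar x,\cdot)+jh(\bar x,\cdot)$ as $m\to\infty$. Monotone convergence therefore gives
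$$\lim_{m\to\infty}\mathbb E[\varphi_m]\ \ge\ \theta(\bar x)+j\,\mathbb E[h(\bar x,\cdot)]\qquad\text{for every }j\ge1.$$
This limit exceeds $\theta(y)$ for some $y\in\mathcal F$. Indeed, if $\bar x\notin\mathcal F$, the limit is $+\infty$ and we take $y=\hat x$. If $\bar x\in\mathcal F$, we take any feasible $y$ with $\theta(y)<\theta(\bar x)$.

Fix $m$ with $\mathbb E[\varphi_m]>\theta(y)$ and put $B(\bar x):=B_m$. With probability one, $h(y,\cdot)$ vanishes at every sample, and (2.1) holds for $\varphi_m$ and for $g(y,\cdot)$. On this event, since eventually $\rho_k\ge m$,
$$\inf_{x\in B(\bar x)}\Theta_k(x)\ \ge\ \mathbb E_k[\varphi_m]\ >\ \mathbb E_k[g(y,\cdot)]\ =\ \Theta_k(y)\qquad\text{for all large }k.\tag{2.3}$$
Thus $B(\bar x)$ contains no solution of (2.2) for large $k$. Being open in $\mathbb R^n_+$, it contains no accumulation point of $\{x^k\}$.

(ii) The sets $B(\bar x)$ do not depend on the samples, and they cover the points of $\mathbb R^n_+$ that do not solve (1.1). Since $\mathbb R^n_+$ has a countable base, countably many of them cover these points. The intersection of the corresponding events from (i) has probability one, and on it every accumulation point of $\{x^k\}$ solves (1.1). $\square$

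In Lin's setting $g(0,\cdot)$ is bounded, so we may take $\hat x=0$. Hence Theorem 2.1 contains [8, Theorem 4.5]. As there, no relation between the growth rates of $N_k$ and $\rho_k$ is required.

**Remark 2.2.** The proofs in [4, 8] extract a convergent subsequence, show that the sampled constraint violation tends to zero, and then pass to the limit in two sample averages evaluated at moving points. The Hölder estimates and the epigraphical law serve to justify these last two limits. Inequality (2.3) replaces all of these steps. It also applies the strong law only to functions fixed before sampling, whereas in [8, (4.21)] the function depends on the random accumulation point. Finally, we need neither a measurable choice of $x^k$ nor prior knowledge that (1.1) has a solution.

**Remark 2.3.** The proof uses only (2.1) and the fact that each sample has distribution $\mathbb P$. It therefore also covers samples drawn afresh at each stage whenever (2.1) holds, which is the standing property [8, (4.1)].

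If $F(x,\cdot)$ is bounded for each $x$, it suffices that the samples be independent within each stage and that $N_k/\log k\to\infty$. Indeed, for $0\le\varphi\le C$, Hoeffding's inequality [7] bounds the probability of $|\mathbb E_k[\varphi]-\mathbb E[\varphi]|\ge\varepsilon$ by $2\exp(-2N_k\varepsilon^2/C^2)$. The Borel–Cantelli lemma then gives (2.1) for bounded $\varphi$. Now replace $\varphi_m$ in (2.3) by $\min\{\varphi_m,C\}$, with $C$ so large that its expectation still exceeds $\theta(y)$.

### 2.2. An example

Boundedness of $g(0,\cdot)$ is used in the proof of [8, Theorem 4.5] but is not listed in its statement. The next example shows that our weaker finite-cost assumption cannot be omitted, even if $\Omega$ is compact and $F$ has an integrable Lipschitz constant.

**Example 2.4.** Let $n=1$, let $\omega$ be uniform on $[-1,1]$, and define
$$F(x,\omega):=\begin{cases}1,&\omega\le0,\\ (x-1)\,\omega^{-3/4},&\omega>0.\end{cases}$$
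The Lipschitz constant $\kappa(\omega)$ is $\omega^{-3/4}$ for $\omega>0$ and $0$ otherwise, so $\mathbb E[\kappa]=2$. Here $\mathcal F=\{0\}$ and $\theta(0)=+\infty$.

Take $N_k=k$ and $\rho_k=k^{1/8}$. The function $\Theta_k$ is continuous and coercive on $\mathbb R_+$, so it has a minimizer $x^k$. Using the term $g$ when $x^k\le1$ and the term $\rho_kh$ when $x^k>1$, we obtain
$$(x^k-1)^2\,\mathbb E_k[\kappa^2]\le\Theta_k(x^k)\le\Theta_k(1)\le k^{1/8}.$$
The probability that none of the first $k$ samples lies in $(0,k^{-5/6}]$ is at most $\exp(-k^{1/6}/2)$, which is summable. Hence, with probability one, $\mathbb E_k[\kappa^2]\ge k^{1/4}$ for all large $k$. It follows that $x^k\to1\notin\mathcal F$.

## 3. The case of an unbounded sample space

Theorem 2.1 applies directly when $\Omega\subseteq\mathbb R^l$ is unbounded. Lin handles this case by restricting to $\Omega_\nu:=\{\omega\in\Omega:\|\omega\|\le\nu\}$ and solving
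$$\begin{aligned}\min\quad&\theta_\nu(x):=\mathbb E\big[\mathbf 1_{\Omega_\nu}\,g(x,\cdot)\big]\\ \text{s.t.}\quad&x\ge0,\quad x\circ F(x,\omega)\le0,\quad\omega\in\Omega_\nu\ \text{a.s.}\end{aligned}\tag{3.1}$$
Convergence is proved in [8, Theorem 5.1] under Hölder and second moment conditions. A standard application of Fatou's lemma gives it under our continuity and measurability assumptions alone.

**Theorem 3.1.** *If $x^\nu$ solves (3.1) for each $\nu$, then every accumulation point of $\{x^\nu\}$ as $\nu\to\infty$ is an optimal solution of (1.1).*

*Proof.* Let $x^\nu\to x^*$ along a sequence of values $\nu\to\infty$, and take all limits along this sequence. Clearly $x^*\ge0$. For almost every $\omega$, we have $h(x^\nu,\omega)=0$ as soon as $\nu\ge\|\omega\|$, and so $h(x^*,\omega)=0$. Thus $x^*\in\mathcal F$.

Every $y\in\mathcal F$ is feasible for (3.1), so $\theta_\nu(x^\nu)\le\theta_\nu(y)\le\theta(y)$. Since $\mathbf 1_{\Omega_\nu}g(x^\nu,\cdot)\to g(x^*,\cdot)$ pointwise, Fatou's lemma yields
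$$\theta(x^*)\le\liminf_{\nu\to\infty}\theta_\nu(x^\nu)\le\theta(y).\qquad\square$$

## 4. Conclusions

Lin's convergence theorem follows from one comparison of scalar sample averages, namely (2.3), and a countable covering. The argument requires continuity in $x$, measurability in $\omega$, and a feasible point of finite cost. It does not use the quadratic form of $g$ or $h$. It therefore applies equally to any nonnegative cost and penalty with these properties, provided that the penalty vanishes exactly where the constraint holds.
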